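\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\title[Sharp exponent of a level set approximation]{The sharp error exponent of a level set approximation in planar two-material design with a constant source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns the approximation of a two-material heat conduction design problem by level set functions whose Dirichlet energy is penalized with weight $\e$. We work in the plane, with a constant source and a linear interpolation of the conductivities. Earlier justifications of the method assume that the optimal density belongs to $H^1$. For the stationary problem on any bounded $C^4$ domain, we prove that there is an optimal density of bounded variation and that the error in the minimum value is $O(\e^{2/3})$. Both results are sharp. For every integer $\ell\ge4$ and every conductivity ratio close enough to one, depending on $\ell$, we construct a $C^\ell$ domain and a volume fraction for which no optimal density belongs to $W^{1,1+1/\ell}_{\rm loc}$ and the error is at least $c\,\e^{2/3+1/(3\ell)}$. In particular, the $H^1$ assumption can fail for the stationary problem. For the heat equation on $(0,T)$, both error bounds hold up to a term $O(1/T)$.
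\end{abstract}

\maketitle

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded domain, let $\beta>\alpha>0$ and $\gamma\in(0,1)$, and let $f\ne0$ be a constant. A density $\theta$ determines the conductivity $\kappa[\theta]=\alpha+(\beta-\alpha)\theta$. The admissible densities and the classical designs form the sets
$$
\Theta=\Big\{\theta\in L^\infty(\Omega;[0,1])\colon \int_\Omega\theta\,\d x=\gamma|\Omega|\Big\},
\qquad \mathcal{CD}=\Theta\cap L^\infty(\Omega;\{0,1\}).
$$
Given $u_0\in L^2(\Omega)$, let $u_\theta$ and $\overline u_\theta$ be the weak solutions, vanishing on $\partial\Omega$, of
$$
\partial_tu_\theta-\dv(\kappa[\theta]\nabla u_\theta)=f,\quad u_\theta(0)=u_0,
\qquad\text{and}\qquad -\dv(\kappa[\theta]\nabla\overline u_\theta)=f.
$$
The design problem is to minimize over $\mathcal{CD}$ one of the energies
$$
\E_T(\theta)=\frac1T\int_0^T\!\!\int_\Omega fu_\theta\,\d x\d t\quad(0<T<\infty),
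\qquad \E_\infty(\theta)=\int_\Omega f\overline u_\theta\,\d x.
$$
Matsushima and Oka \cite{MO} approximate it by a problem for a level set function $\phi$. With linear interpolation ($m=1$ in their notation), this problem is
\begin{equation}\tag{$P$}
\min_{\phi\in U_{\rm ad}}\Big\{J_\e^T(\phi):=\E_T(\phi_+)+\frac\e2\int_\Omega|\nabla\phi|^2\,\d x\Big\},
\end{equation}
where $U_{\rm ad}=\{\phi\in H^1(\Omega)\colon|\phi|\le1,\ \phi_+\in\Theta\}$. The minimum exists by the direct method. Our subject is the size of the error
$$
e_T(\e)=\min_{U_{\rm ad}}J_\e^T-\inf_{\mathcal{CD}}\E_T,\qquad 0<T\le\infty.
$$

\subsection{Known results}
By the relaxation theorem of Murat and Tartar \cite{MT} (see also \cite[\S3.2]{A02}),
\begin{equation}\label{eq:MT}
E^\ast:=\inf_{\mathcal{CD}}\E_\infty=\min_\Theta\E_\infty.
\end{equation}
The convex problem on the right goes back to C\'ea and Malanowski \cite{CM}. We call its solutions \emph{optimal densities}.

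In \cite[Theorem 1.1 (iii)]{MO}, the validity of $(P)$ as $\e\to0_+$ is asserted for constant data with $fu_0\ge0$, provided that a minimizer of $\E_T$ over $\Theta$ belongs to $H^1(\Omega)$. The same hypothesis occurs in Oka's earlier treatment of the stationary case (see \cite[\S1.1]{MO}, and \cite{KMO} for nonlinear boundary conditions). For $T=\infty$, it is exactly the condition for the solutions of $(P)$ to stay bounded in $H^1(\Omega)$, and it gives $e_\infty(\e)=O(\e)$. It holds in a ball.

The closest regularity theory is that of Casado-D\'iaz \cite{CD}. For smooth data it places the optimal state in $H^2\cap W^{1,\infty}$ and controls the derivative of the density along the heat flux. We know of no estimate for the derivative across the flux in a general domain, and of no counterexample to the $H^1$ hypothesis with a constant source. Without information on the density, mollification gives only $e_\infty(\e)=O(\e^{1/2})$.

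\subsection{Main results}
We show that the regularity available in general is $BV$, and we determine the resulting error exponent.

\begin{thm}\label{T:main}
In the planar setting above, with $f$ a nonzero constant, the following assertions hold. The constants $c,C>0$ may depend on all the data except $\e\in(0,1]$ and $T$.
\begin{itemize}
\item[\rm(i)] {\rm(}Bounded variation{\rm).} If $\partial\Omega$ is of class $C^4$, then for all $\beta>\alpha>0$ and $\gamma\in(0,1)$ there is an optimal density $\theta^\ast\in BV(\Omega)$.
\item[\rm(ii)] {\rm(}Upper bound{\rm).} Under the assumptions of {\rm(i)},
$$0\le e_\infty(\e)\le C\e^{2/3}.$$
\item[\rm(iii)] {\rm(}Lower bound{\rm).} For every integer $\ell\ge4$ there is $\eta_\ell>0$ with the following property. If $1<\beta/\alpha<1+\eta_\ell$, then there exist a bounded $C^\ell$ domain $\Omega$ and $\gamma\in(0,1)$ such that no optimal density belongs to $W^{1,1+1/\ell}_{\rm loc}(\Omega)$, and
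$$e_\infty(\e)\ge c\,\e^{\frac23+\frac1{3\ell}}.$$
\item[\rm(iv)] {\rm(}Long-time behavior{\rm).} Under the assumptions of {\rm(i)}, and for every $u_0\in L^2(\Omega)$, we have $|e_T(\e)-e_\infty(\e)|\le C/T$. For the data in {\rm(iii)}, every solution $\phi^\ast$ of $(P)$ with $T\le\infty$ satisfies
$$
\int_\Omega|\nabla\phi^\ast|^2\,\d x\ge c\,\big(\e^{2/3}+T^{-1}\big)^{-\frac{\ell-1}{2\ell+1}},
$$
provided that $\e^{2/3}+T^{-1}$ is small enough.
\end{itemize}
\end{thm}

\begin{rmk}[Scope of the assertions]\rm
No finite degree of smoothness of $\partial\Omega$ allows one to replace $BV$ in (i) by a fixed space $W^{1,p}$ with $p>1$, or $2/3$ in (ii) by a larger exponent. The singularity in (iii) is interior. The two pure materials touch at a point, and the mixture between them has thickness $O(|y|^\ell)$ at distance $|y|$ from that point.

The examples require a small contrast, and we do not claim sharpness for each fixed ratio $\beta/\alpha$. Assertion (iv) rules out $H^1$ bounds on the level set functions as $\e\to0_+$ for $T=\infty$, and also bounds uniform in $\e$ and $T$. It does not decide this question for a fixed finite $T$.
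\end{rmk}

\subsection{Structure of the paper}
Section \ref{S:BV} proves (i). We test a differentiated equation with the sign of the curvature of the flux lines, in the spirit of Kato's inequality \cite{K}. The main point is to use multipliers built from quantities conserved by radial solutions. Section \ref{S:up} deduces (ii) by mollification. Section \ref{S:low} proves (iii) by constructing exact optimal designs with the classical hodograph method. Conformal maps have also been used to produce touching free boundaries in the two-phase Bernoulli problem, see \cite{FSV}. Section \ref{S:T} proves (iv). The appendix supplies the conformal map needed in Section \ref{S:low}.

\section{Proof of (i) in Theorem \ref{T:main}}\label{S:BV}
We first record the usual optimality criterion in a quantitative form.

\begin{lem}\label{L:opt}
Let $\theta^\ast\in\Theta$, $u=\overline u_{\theta^\ast}$ and $\mu>0$. Suppose that $\theta^\ast=0$ a.e.\ on $[|\nabla u|<\mu]$ and $\theta^\ast=1$ a.e.\ on $[|\nabla u|>\mu]$. Then $\theta^\ast$ is optimal, and for every $\theta\in\Theta$,
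\begin{equation}\label{eq:gap}
\E_\infty(\theta)-\E_\infty(\theta^\ast)\ge(\beta-\alpha)\int_\Omega|\theta-\theta^\ast|\,\big||\nabla u|^2-\mu^2\big|\,\d x.
\end{equation}
\end{lem}

\begin{proof}
The Dirichlet principle gives $\E_\infty(\theta)\ge\int_\Omega(2fu-\kappa[\theta]|\nabla u|^2)\,\d x$, with equality for $\theta^\ast$. By the volume constraint, the left side of \eqref{eq:gap} is thus at least $(\beta-\alpha)\int_\Omega(\theta^\ast-\theta)(|\nabla u|^2-\mu^2)\,\d x$. This integrand is nonnegative.
\end{proof}

By homogeneity we take $f=1$ in this section and the next.

\subsection{A regularized problem}
Fix a nondecreasing $h\in C^\infty(\R)$ with $h=0$ on $(-\infty,0]$ and $h=1$ on $[1,\infty)$. For $j\in\mathbb N$ and $\lambda\in\R$, consider
\begin{equation}\label{eq:reg}
-\dv(\kappa[\theta]\nabla u)=1,\qquad \theta=h\big(j(|\nabla u|^2-\lambda)\big),\qquad u|_{\partial\Omega}=0.
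\end{equation}
The function $Z(q)=q\,\kappa[h(j(q^2-\lambda))]$ is odd, with $Z'\ge\alpha$ and $|Z(q)|\le\beta|q|$. The Jacobian matrix $A$ of $p\mapsto Z(|p|)p/|p|$ is smooth, symmetric and bounded, and $A\ge\alpha\mathbb I$. Hence the comparison principle holds, and \eqref{eq:reg} has a unique solution $0\le u\in C^3(\overline\Omega)\cap C^\infty(\Omega)$ (see \cite[Chapters 6 and 15]{GT}). Each directional derivative of $u$ solves $\dv(A\nabla\partial_eu)=0$ and so obeys the maximum principle. We write
$$q=|\nabla u|,\qquad z=Z(q),\qquad\sigma=-\kappa[\theta]\nabla u.$$

\begin{lem}\label{L:est}
The norms $\|\nabla u\|_{L^\infty(\Omega)}$ and $\|D^2u\|_{L^2(\Omega)}$, and the modulus of continuity of $\nabla u$ on $\overline\Omega$, are bounded independently of $j$ and $\lambda$.
\end{lem}

\begin{proof}
Let $B_{r_0}(y)$ be an exterior tangent ball, with $\Omega\subset B_R(y)$. The function
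$$x\mapsto\int_{r_0}^{|x-y|}Z^{-1}\Big(\frac{R^2-s^2}{2s}\Big)\,\d s$$
solves the equation in \eqref{eq:reg} and therefore dominates $u$. This bounds $q$ on $\partial\Omega$, and hence in $\Omega$.

Put $p=-\nabla u$. Since $\dv\sigma=1$, we have $\dv((p\cdot\nabla)\sigma)={\rm tr}(A(D^2u)^2)\ge\alpha|D^2u|^2$. On $\partial\Omega$, with outer normal $\nu$ and curvature $K$, we have $p=q\nu$, $\sigma=z\nu$ and $\nu\cdot\partial_\nu\sigma=1-zK$. Consequently
$$\alpha\int_\Omega|D^2u|^2\,\d x\le\int_{\partial\Omega}q(1-zK)\,\d s\le C.$$

Let $x_0\in\overline\Omega$ and let $r$ be small. By the last bound and the Courant--Lebesgue argument, there is $\varrho\in(r,\sqrt r)$ with
$$\int_{\Omega\cap\partial B_\varrho(x_0)}|D^2u|\,\d s\le\delta:=C|\log r|^{-1/2}.$$
If $B_{\sqrt r}(x_0)\subset\Omega$, the maximum principle bounds the oscillation of $\nabla u$ in $B_r(x_0)$ by $\delta$.

Suppose next that $x_0\in\partial\Omega$. Let $d$ be the distance to $\partial\Omega$, and let $q_0$ be the value of $q$ at one end of the arc $\Omega\cap\partial B_\varrho(x_0)$. On this arc $|\nabla u-q_0\nabla d|\le C\delta$, and integration from the nearer end gives $|u-q_0d|\le C_1\delta d$. For a large fixed $L$ and small $r$, the functions
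$$\int_0^{d(x)}Z^{-1}\big(Z(q_0\pm C_1\delta)\pm L(\varrho-s)\big)\,\d s$$
are a supersolution and a subsolution in $\Omega\cap B_\varrho(x_0)$, and they enclose $u$ on its boundary. As $Z^{-1}$ is $\alpha^{-1}$-Lipschitz, comparison gives $|q-q_0|\le C\delta$ on $\partial\Omega\cap B_\varrho(x_0)$. The maximum principle now bounds the oscillation of $\nabla u$ in $\Omega\cap B_r(x_0)$ by $C\delta$. Any remaining ball $B_r(x_0)$ lies in a ball of radius $2\sqrt r$ centered on $\partial\Omega$.
\end{proof}

For fixed $j$, the solution depends continuously on $\lambda$ in $H^1_0(\Omega)$ by strong monotonicity. Moreover $\theta\equiv1$ if $\lambda\le-1$, and $\theta\equiv0$ if $\lambda$ exceeds a constant independent of $j$. We can thus choose a bounded sequence $(\lambda_j)$ such that the solutions $(u_j,\theta_j)$ satisfy $\theta_j\in\Theta$. Along a subsequence,
$$\lambda_j\to\lambda,\qquad u_j\to u^\ast\ \text{ in }C^1(\overline\Omega),\qquad\theta_j\to\theta^\ast\ \text{ weakly-$\ast$ in }L^\infty(\Omega).$$
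Then $\theta^\ast\in\Theta$ and $u^\ast=\overline u_{\theta^\ast}$. Also $\theta^\ast=0$ where $|\nabla u^\ast|^2<\lambda$, and $\theta^\ast=1$ where $|\nabla u^\ast|^2>\lambda$. If $\lambda\le0$, then $-\beta\Delta u^\ast=1$, so that $\nabla u^\ast\ne0$ a.e.\ and $\theta^\ast\equiv1$, which is impossible. Hence $\lambda=\mu^2$ with $\mu>0$, and $\theta^\ast$ is optimal by Lemma \ref{L:opt}. It remains to bound $\nabla\theta_j$ in $L^1(\Omega)$.

Choose $\psi\in C^\infty(\R^2;[0,1])$ equal to $0$ near the compact set $[|\nabla u^\ast|\le\mu/4]$ and to $1$ near $[|\nabla u^\ast|\ge\mu/2]$. For large $j$ we have $\theta_j=0$ on $[|\nabla u^\ast|<3\mu/4]$. By the Schauder estimates for $-\alpha\Delta u_j=1$,
\begin{equation}\label{eq:cut}
(u_j)\text{ is bounded in $C^3$ on }\overline\Omega\cap{\rm supp}\,\nabla\psi.
\end{equation}
From now on we drop the index $j$. On $\overline\Omega\cap{\rm supp}\,\psi$ we have $q\ge\mu/5$, and so $z\in[z_0,z_1]$ with $z_0,z_1>0$ independent of $j$.

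\subsection{An integral identity}
On $[q>0]$, write $-\nabla u=qn$ with $n=(\cos\omega,\sin\omega)$, and let $\tau=(-\sin\omega,\cos\omega)$. The subscripts $n$ and $\tau$ denote derivatives in these directions. The curvatures of the flux lines and of the level lines are
$$k=\omega_n,\qquad K=\omega_\tau.$$
They satisfy $|k|+|K|\le C|D^2u|$ on ${\rm supp}\,\psi$. On $\partial\Omega$ we have $n=\nu$, and $K$ is the boundary curvature. The equations $\curl(qn)=0$ and $\dv(zn)=1$ become $q_\tau=qk$ and
\begin{equation}\label{eq:z}
z_n=1-zK,\qquad z_\tau=z\Lambda k,\qquad\text{where }\Lambda=qZ'(q)/z>0.
\end{equation}
Applying $\partial_n\partial_\tau-\partial_\tau\partial_n=-k\partial_n-K\partial_\tau$ to $\omega$ and to $z$, we obtain
\begin{equation}\label{eq:K}
K_n=k_\tau-K^2-k^2,\qquad K_\tau=-\Lambda k_n+O_j(|k|).
\end{equation}
Here $O_j$ denotes a bound on ${\rm supp}\,\psi$ whose constant may depend on $j$.

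For a smooth function $H$ of the independent variables $x\in\overline\Omega$, $\omega\in\R/2\pi\mathbb Z$, $z\in[z_0,z_1]$ and $K\in\R$, define
$$
D_nH=n\cdot\nabla_xH+(1-zK)H_z-K^2H_K,\qquad D_\tau H=\tau\cdot\nabla_xH+KH_\omega.
$$
Let $s_\delta(k)=k/\sqrt{k^2+\delta^2}$.

\begin{lem}\label{L:id}
Suppose that $D_\tau H=0$ and $D_nH=g(z)$. Then, with $H$ and its partial derivatives evaluated along the solution,
\begin{multline}\label{eq:id}
\int_\Omega\psi\,s_\delta'(k)H_K\,(k_\tau^2+\Lambda k_n^2)\,\d x\\
=\int_\Omega\psi\,g'(z)|z_\tau|\,\d x-\int_{\partial\Omega}\psi H_z|z_\tau|\,\d s+R_\delta,
\end{multline}
where $\limsup_{\delta\to0}|R_\delta|\le C$ and $C$ is independent of $j$.
\end{lem}

\begin{proof}
Let $V=\nabla[H(x,\omega,z,K)]-g(z)n$. By \eqref{eq:z} and \eqref{eq:K},
$$V=H_K(k_\tau n-\Lambda k_n\tau)+O_j(|k|),\qquad\curl V=g'(z)z_\tau-g(z)k.$$
With $a\times b=a_1b_2-a_2b_1$, Green's formula for $\psi s_\delta(k)V$ reads
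\begin{multline*}
\int_\Omega\psi s_\delta'(k)\,V\times\nabla k\,\d x\\
=\int_\Omega s_\delta(k)\big(\psi\curl V+\nabla\psi\times V\big)\,\d x-\int_{\partial\Omega}\psi s_\delta(k)\,V\cdot\tau\,\d s.
\end{multline*}
On the left, $V\times\nabla k=H_K(k_\tau^2+\Lambda k_n^2)+O_j(|k|)$. The error disappears as $\delta\to0$ for fixed $j$, because $|k|s_\delta'(k)\le1$ and $|k|s_\delta'(k)\to0$ pointwise.

On the right, $s_\delta(k)z_\tau\to|z_\tau|$ by \eqref{eq:z}. The terms containing $g(z)k$ and $\nabla\psi$ are bounded by Lemma \ref{L:est} and \eqref{eq:cut}. On $\partial\Omega$, the functions $x$, $\omega$ and $K$ depend only on the domain, so $|V\cdot\tau-H_zz_\tau|\le C$ there. This proves \eqref{eq:id}.
\end{proof}

\subsection{Three multipliers}
Set
$$W=\sqrt{K^2+|Kx-n|^2},\qquad Y=K|x|^2-2x\cdot n.$$
Then $W^2=1+K(K+Y)$, and $W^2$ is comparable to $1+K^2$. Direct differentiation gives
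\begin{equation}\label{eq:WY}
D_nW=-KW,\qquad D_nY=-KY-2,\qquad D_\tau W=D_\tau Y=0.
\end{equation}

We first take
$$H=\frac{W-1}K=\frac{K+Y}{W+1}.$$
By \eqref{eq:WY}, Lemma \ref{L:id} applies with $g=-1$, and $H_z=0$. Let $b=1-Kx\cdot n$. Then $W^2-b^2=K^2(1+(x\cdot\tau)^2)$, so that for $K\ne0$,
$$H_K=\frac{W-b}{K^2W}=\frac{1+(x\cdot\tau)^2}{W(W+b)}\ge\frac1{2W^2}.$$
The inequality extends to $K=0$ by continuity. Hence \eqref{eq:id} yields
\begin{equation}\label{eq:one}
\limsup_{\delta\to0}\int_\Omega\psi\,s_\delta'(k)\frac{k_\tau^2+\Lambda k_n^2}{1+K^2}\,\d x\le C.
\end{equation}

We next take $H=(Y+2z)/W$. By \eqref{eq:WY}, the lemma applies with $g=0$, and $H_z=2/W$. In the numerator of
$$H_K=\frac{|x|^2W^2-(Y+2z)WW_K}{W^3}$$
the terms quadratic in $K$ cancel, so $|H_K|\le C/(1+K^2)$. Since $W$ is bounded on $\partial\Omega$, \eqref{eq:id} and \eqref{eq:one} give
\begin{equation}\label{eq:two}
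\int_{\partial\Omega}\psi|z_\tau|\,\d s\le C.
\end{equation}

Finally, let $I=z/K-1/(2K^2)$. Then $D_nI=D_\tau I=0$. Moreover $I\ne0$ on $[z|K|>1]$, and $|I|\ge z_0^2/2$ on $[z|K|=1]$. Choose $\vartheta\in C_{\rm c}^\infty(-z_0^2/4,z_0^2/4)$ equal to $1$ near $0$, and take
$$H=\frac Kz+\frac1{2z^2}-\mathbf 1_{[z|K|>1]}\frac{\vartheta(I)}I.$$
This function is smooth, and the lemma applies with $g(z)=-z^{-3}$. For large $|K|$ we have $H=-1/(2z^2(2zK-1))$, so again $|H_K|\le C/(1+K^2)$. As $g'\ge3z_1^{-4}$, we conclude from \eqref{eq:id}, \eqref{eq:one} and \eqref{eq:two} that
$$\int_\Omega\psi|z_\tau|\,\d x\le C.$$

The same bound holds for $z_n=1-zK$ by Lemma \ref{L:est}. Since $h$ is nondecreasing, $(\beta-\alpha)q|\nabla\theta_j|\le|\nabla z|$. Also $\nabla\theta_j=0$ where $\psi\ne1$. Thus $(\nabla\theta_j)$ is bounded in $L^1(\Omega)$, and $\theta^\ast\in BV(\Omega)$. This proves (i).

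\section{Proof of (ii) in Theorem \ref{T:main}}\label{S:up}
The inequality $e_\infty(\e)\ge0$ follows from \eqref{eq:MT}. For the upper bound, let $\theta^\ast$ and $u^\ast$ be as above. The flux $\sigma=-\kappa[\theta^\ast]\nabla u^\ast$ is bounded and has divergence $1$.

We first extend $\theta^\ast$ and $\sigma$ across $\partial\Omega$. Use coordinates $x=y(s)+t\nu(s)$, where $s$ is arclength on $\partial\Omega$, and put $\jmath=1+tK(s)$. In terms of normal and tangential components, $\jmath\dv\sigma=\partial_t(\jmath\sigma^\nu)+\partial_s\sigma^\tau$. For small $t>0$, set
\begin{gather*}
\theta^\ast(s,t)=\theta^\ast(s,-t),\qquad\sigma^\tau(s,t)=-\sigma^\tau(s,-t),\\
(\jmath\sigma^\nu)(s,t)=(\jmath\sigma^\nu)(s,-t)+2t.
\end{gather*}
The normal traces agree at $t=0$, and $2-\jmath(s,-t)=\jmath(s,t)$. Hence $\dv\sigma=1$ in a neighborhood of $\overline\Omega$, where $\theta^\ast$ still has bounded variation.

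Let the subscript $r$ denote convolution with a nonnegative radial mollifier supported in $B_r$. Both $g=\theta^\ast$ and $g=|\sigma|^2/\kappa[\theta^\ast]$ are bounded and satisfy $|g(s,t)-g(s,-t)|\le C|t|$. The function $(\mathbf 1_\Omega)_r-\mathbf 1_\Omega$ is supported in $[|t|\le r]$. Comparison with the tangent half-plane shows that it equals a bounded odd function of $t/r$, up to $O(r)$. Therefore
\begin{equation}\label{eq:moll}
\int_\Omega(g_r-g)\,\d x=\int g\,\big((\mathbf 1_\Omega)_r-\mathbf 1_\Omega\big)\,\d x=O(r^2).
\end{equation}
In particular, a convex combination of $\theta^\ast_r$ with one of the constants $0$ and $1$, the constant having weight $O(r^2)$, gives a function $\phi\in\Theta\cap H^1(\Omega)\subset U_{\rm ad}$.

Since $\dv\sigma_r=1$, we may use $\sigma_r$ in the complementary energy principle. The convexity of $(\sigma,a)\mapsto|\sigma|^2/a$ and \eqref{eq:moll} then give
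$$
\E_\infty(\phi)\le\int_\Omega\frac{|\sigma_r|^2}{\kappa[\phi]}\,\d x
\le\int_\Omega\Big(\frac{|\sigma|^2}{\kappa[\theta^\ast]}\Big)_r\d x+Cr^2\le E^\ast+Cr^2.
$$
By (i),
$$\int_\Omega|\nabla\phi|^2\,\d x\le\|\nabla\theta^\ast_r\|_{L^\infty(\Omega)}\|\nabla\theta^\ast_r\|_{L^1(\Omega)}\le C/r.$$
Thus $e_\infty(\e)\le C(r^2+\e/r)$. Taking $r$ to be a small fixed multiple of $\e^{1/3}$ proves (ii).

\section{Proof of (iii) in Theorem \ref{T:main}}\label{S:low}
We may increase $\ell$, so assume that it is even and put $M=2\ell+1$. By homogeneity we may take $\alpha=1$ and choose the constant $f>0$ freely. We shall construct a solution of the conditions of Lemma \ref{L:opt} with $\mu=1$ on an unbounded set, and then take for $\Omega$ a component of its positivity set. We identify $\R^2$ with $\C$. For a holomorphic function $X$, we write $X^\sharp(\zeta)=\overline{X(\bar\zeta)}$.

\subsection{The material of conductivity $1$}
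Let $F$, $G$ and $\zeta_\infty$ be given by Lemma \ref{L:F}. For a small fixed $c_0>0$, let $G'\supset G$ be the Jordan domain that $F$ maps onto $[\re w>-c_0]$. Its closure lies in $B_{3/2}$ and omits $\bar\zeta_\infty$. It meets $\R$ in an interval $\mathcal J$ slightly longer than $[-1,1]$, at whose ends $\partial G'$ crosses $\R$ transversally.

Let $G_+=\overline{G'}\cap[\im\zeta\ge0]$. The union of $G_+$ and its mirror image in $\R$ is a closed Jordan domain that omits $\zeta_\infty$. Hence $F$ is holomorphic on a simply connected neighborhood $\mathcal N$ of this union, symmetric about $\R$. We shrink $\mathcal N$ when necessary, and we use real parameters in a slight enlargement of $\mathcal J$.

For a small complex polynomial $Q$ of degree at most $2M+1$, define, on $G'$ and on $\mathcal N$,
$$\Phi(\zeta)=-\int_0^\zeta(F+Q)'(s)e^{is}\,\d s.$$
The two definitions agree near $G_+$. As a function of $w=F(\zeta)$ on the half-plane $F(G')$, the map $-\Phi$ has derivative $e^{i\zeta}(1+Q'/F')$. This derivative is bounded, and its real part has a positive lower bound because $3/2<\pi/2$. So $\Phi$ is bi-Lipschitz in $w$, and the same is true on a slightly larger half-plane. We use $\zeta\in G'$ as a chart on the simply connected domain $D=\Phi(G')$. All limits below are taken in this chart.

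Define on $D$
$$\tilde v(\Phi(\zeta))=\re(F+Q)(\zeta),\qquad v=\tilde v-f|x|^2/4.$$
Then $-\Delta v=f$ and
\begin{equation}\label{eq:grad}
-\nabla\tilde v=e^{i\bar\zeta},\qquad|\nabla\tilde v|=e^{\im\zeta}.
\end{equation}

We now parametrize the curve $[|\nabla v|=1]$ by the direction of $-\nabla v$. For small $f$, the implicit function theorem solves
$$e^{-is}+\tfrac f2\Phi^\sharp(s')=e^{-i\zeta},\qquad e^{is'}+\tfrac f2\Phi(s)=e^{i\zeta}$$
by holomorphic functions $s,s'$ of $\zeta\in\mathcal N$, both close to $\zeta$. Uniqueness gives $s'=s^\sharp$. Hence $X=\Phi\circ s$ satisfies $-\nabla v(X(\omega))=e^{i\omega}$ for $\omega\in\mathcal J$. With $U=v\circ X$ and $\rho=\im(X'e^{-i\omega})$ on $\mathcal J$, it follows that
\begin{equation}\label{eq:X}
X'=(-U'+i\rho)e^{i\omega}.
\end{equation}
Writing real and imaginary parts by means of $\sharp$ extends $U$ and $\rho$ holomorphically to $\mathcal N$. They depend real-analytically on $(Q,f)$, and
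\begin{equation}\label{eq:f0}
U=\re(F+Q),\qquad\rho=-\im(F+Q)'\qquad\text{on $\mathcal J$, if }f=0.
\end{equation}

For $a$ close to $1$, let $\rho_a$ be the solution close to $\rho$ of
\begin{equation}\label{eq:rho}
a\rho_a-\tfrac f2\rho_a^2=\rho-\tfrac f2\rho^2,
\end{equation}
and put
$$X_a=X+(\rho_a-\rho)e^{i\zeta},\qquad U_a=U-(\rho_a-\rho).$$
These functions are holomorphic on $\mathcal N$. On the curve $\Gamma_a=X_a(\mathcal J)$, the conductivity will be $a$ and the temperature will be $U_a$.

\subsection{Choice of the parameters}
By \eqref{eq:rho},
$$\rho-\rho_\beta=(\beta-1)\Xi,\qquad\text{where }\Xi=\frac{\rho_\beta}{1-f(\rho+\rho_\beta)/2}.$$
At $\pm1$ we have $F'\ne0$ and $\re F'=0$. So $\Xi\ne0$ near these points, and there
\begin{equation}\label{eq:R}
U=-\Xi R,\qquad U_\beta=\Xi(\beta-1-R),\qquad\text{where }R:=-U/\Xi.
\end{equation}
When $(Q,f,\beta)=(0,0,1)$, the function $R=\re F/\im F'$ has zeros of the odd order $M$ at $\pm1$. Near each of them it equals $S^M$ for a real-analytic local coordinate $S$, which we fix. For small $\delta$, set
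$$P_\delta(S)=M\int_0^St^\ell(t-\delta)^\ell\,\d t,\qquad f=\delta,\qquad\beta=1+P_\delta(\delta).$$
Since $P_\delta(\delta)$ is a positive multiple of $\delta^M$, every $\beta>1$ close to $1$ arises from a small $\delta>0$. We require of $Q$ that
\begin{gather}
\rho(\omega)=O(\omega^\ell)\quad\text{at }\omega=0,\label{eq:c1}\\
S^{\ell+1}(S-\delta)^{\ell+1}\ \text{ divides }\ R-P_\delta(S)\quad\text{near $1$ and near $-1$}.\label{eq:c2}
\end{gather}

The remainders in \eqref{eq:c2} are real polynomials of degree at most $M$. By Hermite's contour integral formula, they depend analytically on $(Q,\delta)$, also at $\delta=0$, where they are Taylor polynomials. Thus \eqref{eq:c1} and \eqref{eq:c2} form a finite analytic system. It is satisfied at $(Q,\delta)=(0,0)$, by Lemma \ref{L:F} (d) and the choice of $S$. Its derivative in $Q$ is onto there. Indeed, by \eqref{eq:f0}, we can first choose the real polynomial $\im Q|_\R$ to vary the jet of $\rho$ at $0$ arbitrarily. We can then choose $\re Q|_\R$ to vary the two $M$-jets of $R$ arbitrarily. The implicit function theorem gives solutions $Q=Q(\delta)$ that tend to $0$ with $\delta$.

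Let $\delta>0$ be small. By \eqref{eq:c2}, $\d R/\d S$ has zeros of order at least $\ell$ at $S=0$ and at $S=\delta$. It converges to $MS^{2\ell}$ as $\delta\to0$. By Hurwitz's theorem these orders are exact, and there are no other zeros in a fixed neighborhood. As $\ell$ is even, $R$ is strictly monotone on the real axis there. Away from $\pm1$, both $U$ and $U_\beta$ are close to $\re F\ne0$. We conclude from \eqref{eq:R} that
\begin{equation}\label{eq:zeros}
\text{every zero of $U$ or $U_\beta$ in $\mathcal J$ has order $\ell+1$, and $\rho\ne0$ at it.}
\end{equation}

\subsection{The mixture and the material of conductivity $\beta$}
In the chart $\zeta$, the curves $\Gamma_a$ with $1\le a\le\beta$ are graphs, $C^1$-close to the real axis. By \eqref{eq:X} and \eqref{eq:rho}, the map $x=X_a(\omega)$ of the two variables $(\omega,a)$ satisfies
\begin{equation}\label{eq:dx}
\d x=e^{i\omega}(-\d U_a+i\rho_a\,\d\omega),\qquad
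\frac{\partial(x_1,x_2)}{\partial(\omega,a)}=-\rho_a\partial_a\rho_a=\frac{\rho_a^2}{a-f\rho_a}.
\end{equation}
The Jacobian is positive except at the finitely many zeros of $\rho$, where $X_a$ does not depend on $a$. So the graphs rise strictly with $a$, apart from finitely many common points. They divide $D$ into the unbounded part $D_-$ below $\Gamma_1$, the layer swept out by the curves, and the bounded part $D_+$ above $\Gamma_\beta$. For small $\delta$, the map $X_\beta$ is univalent on a fixed neighborhood of $G_+$, and the image of that neighborhood contains $D_+$.

Define a conductivity $\kappa$ and a flux $\sigma$ on $D$ by
$$
(\kappa,\sigma)=
\begin{cases}
(1,\,-\nabla v)&\text{in }D_-,\\[2pt]
(a,\,ae^{i\omega})&\text{at }x=X_a(\omega)\text{ in the layer},\\[2pt]
\big(\beta,\,\beta e^{i\bar\zeta}+\tfrac f2(x-X_\beta(\bar\zeta))\big)&\text{at }x=X_\beta(\zeta)\in D_+.
\end{cases}
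$$
In each part,
\begin{equation}\label{eq:sys}
\curl(\sigma/\kappa)=0,\qquad\dv\sigma=f.
\end{equation}
This is clear in $D_-$. In $D_+$ it holds because $\sigma-fx/2$ is antiholomorphic. In the layer, \eqref{eq:dx} shows that $(\sigma/\kappa)\cdot\d x=-\d U_a$ is exact and that $\sigma_1\d x_2-\sigma_2\d x_1=a\rho_a\,\d\omega$. By \eqref{eq:rho}, the differential of the last form is $f\rho_a\,\d\rho_a\wedge\d\omega=f\,\d x_1\wedge\d x_2$.

The field $\sigma/\kappa$ is continuous in $D$, since it equals $e^{i\omega}$ on both sides of $\Gamma_1$ and $\Gamma_\beta$. The field $\sigma$ is locally bounded, and continuous off a finite set. Hence \eqref{eq:sys} holds in $D$ in the sense of distributions. We obtain $u\in C^1(D)$ with $-\kappa\nabla u=\sigma$ and $u=v$ in $D_-$. It satisfies $u\circ X_a=U_a$.

As $\delta\to0$, we have $u\to\re F$ in $C^1$ on bounded parts of $\overline D$. The formulas for $u$ in $D_\pm$ extend across $\Gamma_1$ and $\Gamma_\beta$, and these extensions converge in $C^2$. By \eqref{eq:grad}, on any fixed bounded part and for small $\delta$,
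\begin{equation}\label{eq:hopf}
\begin{aligned}
|\nabla u|^2-1&\ge c\,{\rm dist}(x,\Gamma_\beta)&&\text{in }D_+,\\
1-|\nabla u|^2&\ge c\,{\rm dist}(x,\Gamma_1)&&\text{in }D_-.
\end{aligned}
\end{equation}

\subsection{The domain}
Since $\tilde v\le C(1+|x|)$, we have $|x|\le C/f$ on $[u\ge0]$. Also $u\le-c_0/2$ on $\partial D$ for small $\delta$. So $[u\ge0]$ is a compact subset of $D$.

In $D_-$ we have the identity
$$|\nabla u|^2+fu=e^{2\im\zeta}+f(\tilde v-x\cdot\nabla\tilde v).$$
Here $\tilde v-x\cdot\nabla\tilde v=\re(F+Q+e^{-i\zeta}\Phi)$. An integration by parts in the definition of $\Phi$ shows that this is $O(\log(2+|x|))$, uniformly in $Q$. So the last term of the identity tends to $0$ uniformly on $[u\ge0]$ as $\delta\to0$. Moreover $\zeta\to\zeta_\infty$ as $|x|\to\infty$, and $\im\zeta_\infty<0$. Together with \eqref{eq:hopf}, this shows that $|\nabla u|<1$ on all of $D_-\cap[u\ge0]$ for small $\delta$. The identity also gives $\nabla u\ne0$ on $D_-\cap[u=0]$, while $|\nabla u|\ge1$ outside $D_-$.

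Fix such a $\delta$. Let $x_\ast=X(0)$, so that $u(x_\ast)>0$, and let $\Omega$ be the component of $[u>0]$ containing $x_\ast$. It is a bounded $C^1$ domain, and its boundary is analytic away from $\Gamma_1\cup\Gamma_\beta$.

Consider a point where $\partial\Omega$ meets one of these curves. By \eqref{eq:zeros}, it does not lie on the other curve. Near this point $u$ is given on the two sides by two analytic functions. Each has nonzero gradient and vanishes along the curve to order $\ell+1$. In analytic coordinates that flatten the curve, both zero sets are analytic graphs $y_2=O(y_1^{\ell+1})$. On each side of $y_1=0$, the boundary $\partial\Omega$ follows one of these graphs. Hence $\partial\Omega$ is of class $C^\ell$.

Let $\theta^\ast=(\kappa-1)/(\beta-1)$, and let $\gamma$ be its mean over $\Omega$. By \eqref{eq:c1}, $x_\ast$ lies on both $\Gamma_1$ and $\Gamma_\beta$. So both pure materials occur near $x_\ast$, and $\gamma\in(0,1)$. We have $u=\overline u_{\theta^\ast}$, and Lemma \ref{L:opt} applies with $\mu=1$.

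\subsection{The lower bounds}
By \eqref{eq:c1} and \eqref{eq:rho}, $|X_\beta(\omega)-X(\omega)|\le C|\omega|^\ell$. In suitable Cartesian coordinates centered at $x_\ast$, the curves $\Gamma_1$ and $\Gamma_\beta$ are therefore graphs $y_2=g_-(y_1)$ and $y_2=g_+(y_1)$, with
\begin{equation}\label{eq:cusp}
0\le g_+(y_1)-g_-(y_1)\le C|y_1|^\ell.
\end{equation}
By \eqref{eq:gap}, every optimal density $\theta$ equals $0$ below the first graph and $1$ above the second. Suppose that $\theta\in W^{1,p}_{\rm loc}(\Omega)$ with $p=1+1/\ell$. H\"older's inequality gives
$$\int_{g_-}^{g_+}|\partial_2\theta|^p\,\d y_2\ge c|y_1|^{-\ell(p-1)}=\frac c{|y_1|}$$
for a.e.\ small $y_1$. This is not integrable, a contradiction.

Now let $\phi\in U_{\rm ad}$, $\theta=\phi_+$ and $r=r_0\e^{1/3}$, with $r_0>0$ small and fixed. For $|y_1|\le r^{1/\ell}$, consider the vertical segments
$$A_-=(g_--2r,\,g_--r),\qquad A_+=(g_++r,\,g_++2r).$$
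On both of them $\big||\nabla u|^2-1\big|\ge cr$, by \eqref{eq:hopf}. For a.e.\ $y_1$, the function $\theta(y_1,\cdot)$ is absolutely continuous. If $\theta\ge1/3$ throughout $A_-$, or $\theta\le2/3$ throughout $A_+$, then this vertical line contributes at least $cr^2$ to the integral in \eqref{eq:gap}. Otherwise, by \eqref{eq:cusp}, $\theta$ varies by at least $1/3$ over a length $Cr$, and so $\int|\partial_2\phi|^2\,\d y_2\ge c/r$. Integrating in $y_1$, we find
$$J_\e^\infty(\phi)-E^\ast\ge c\,r^{1/\ell}\min\{r^2,\e/r\}\ge c\,\e^{\frac23+\frac1{3\ell}}.$$
This proves (iii).

\section{Proof of (iv) in Theorem \ref{T:main}}\label{S:T}
Testing the heat equation with $\overline u_\theta$ and integrating in time gives
$$\E_T(\theta)-\E_\infty(\theta)=\frac1T\int_\Omega\overline u_\theta\,\big(u_0-u_\theta(T)\big)\,\d x.$$
The functions $\overline u_\theta$ are bounded in $L^2(\Omega)$ uniformly in $\theta$, and $\|u_\theta(T)-\overline u_\theta\|_{L^2}\le\|u_0-\overline u_\theta\|_{L^2}$. Hence $|\E_T-\E_\infty|\le C/T$ on $\Theta$, which gives the first claim.

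For the data in (iii), put $t=\e^{2/3}+T^{-1}$ and $s=(2\ell+1)/(3\ell)$. By (ii) and the estimate just proved, $\E_\infty(\phi^\ast_+)-E^\ast\le Ct$. Applying (iii) with another parameter $\e'\in(0,1]$, we obtain
$$c\,(\e')^s\le J^\infty_{\e'}(\phi^\ast)-E^\ast\le Ct+\frac{\e'}2\int_\Omega|\nabla\phi^\ast|^2\,\d x.$$
For small $t$ we may choose $\e'$ with $c(\e')^s=2Ct$. The integral is then at least a constant times $t^{1-1/s}=t^{-(\ell-1)/(2\ell+1)}$. This finishes the proof of Theorem \ref{T:main}.

\appendix
\section{Construction of the conformal map}

\begin{lem}\label{L:F}
Let $\ell\ge1$ and $M=2\ell+1$. There exist a Jordan domain $G$ with $\overline G\subset B_{3/2}$, a point $\zeta_\infty\in\partial G$, and a rational function $F$ whose only finite pole is a simple pole at $\zeta_\infty$, with the following properties\/{\rm:}
\begin{itemize}
\item[\rm(a)] As a map into the Riemann sphere, $F$ is univalent near $\overline G$, and $F(G)=[\re w>0]$.
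\item[\rm(b)] $\im\zeta_\infty<0$ and $\bar\zeta_\infty\notin\overline G$.
\item[\rm(c)] $G\cap\R=(-1,1)$, $\partial G\cap\R=\{-1,1\}$, and $\re F|_\R$ vanishes to order exactly $M$ at $\pm1$.
\item[\rm(d)] $\im F'(\omega)=O(\omega^\ell)$ for real $\omega\to0$.
\end{itemize}
\end{lem}

\begin{proof}
For small $t>0$, let $O_t$ be the image of the convex domain $[\xi^2+s^{2M}+ts<1]$ under the homeomorphism $(\xi,s)\mapsto\xi+is^M$. On the boundary, $\d\xi/\d s\ne0$ at $s=0$. Hence $\partial O_t$ is a regular analytic Jordan curve. It meets $\R$ only at $\pm1$, with contact of order $M$, and near these points $O_t$ lies below its boundary. Uniformly in $t$,
\begin{equation}\label{eq:flat}
|\zeta^2-1|^M\le C|s|^M=C|\im\zeta|\qquad\text{on }\partial O_t.
\end{equation}

Choose $b_t\in\partial O_t$ with $\im b_t<0$ and $|b_t-1|\le t$. We take it so close to $1$ that the following holds: for every holomorphic $\Pi$ on $B_2$ with $\Pi(1)=1$, $|\Pi'-1|\le1/4$ and $\im\Pi(b_t)<0$, the conjugate of $\Pi(b_t)$ lies outside $\Pi(\overline{O_t})$. This is possible because $\Pi(O_t)$ is the region below a graph in a neighborhood of $1$ whose size depends only on $t$.

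Let $g_t\colon O_t\to B_1$ be the Riemann map with $g_t(0)=0$ and $g_t(b_t)=1$. As $t\to0$, suitable parametrizations of $\partial O_t$ converge uniformly to one of the unit circle. Rad\'o's theorem \cite[\S2.3]{P} states that the conformal maps $B_1\to O_t$ fixing $0$ with positive derivative then converge uniformly on $\overline{B_1}$. Their limit is the identity. Since $b_t\to1$, the maps $g_t$ also tend to the identity near $0$.

Let $p_t$ be the polynomial of degree at most $\ell$ for which
$$\Pi(\zeta):=\zeta+(\zeta^2-1)^{M+1}p_t(\zeta)=g_t(\zeta)+O(\zeta^{\ell+1})\qquad\text{at }0.$$
Then $p_t\to0$. Using \eqref{eq:flat}, fix $t$ so small that $|\Pi'-1|\le1/4$ on $B_2$, that $G_0=\Pi(O_t)$ has closure in $B_{3/2}$, and that $|\Pi(\zeta)-\zeta|\le|\im\zeta|/2$ on $\partial O_t$. Then $0\in G_0$, and $\partial G_0$ meets $\R$ only at $\pm1$, with contact of order $M$. The point $\zeta_\infty=\Pi(b_t)$ satisfies (b) for $G_0$. Put
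$$g=g_t\circ\Pi^{-1},\qquad F_0=\frac{1+g}{1-g}.$$
Since $\partial G_0$ is analytic, $F_0$ extends univalently to a neighborhood of $\overline{G_0}$, with a simple pole at $\zeta_\infty$. Since $g(\zeta)=\zeta+O(\zeta^{\ell+1})$, the pair $(F_0,G_0)$ satisfies (a)--(d).

It remains to make $F_0$ rational. Subtract its principal part at $\zeta_\infty$. By Runge's theorem, approximate the rest by polynomials, uniformly on a closed Jordan neighborhood of $\overline{G_0}$. Correct these by small interpolation polynomials, so that the $M$-jets at $0$ and $\pm1$ are unchanged, and add the principal part back. If the resulting function $F$ is close enough to $F_0$, it is univalent on a smaller fixed neighborhood of $\overline{G_0}$. The preimage $G$ of the right half-plane in that neighborhood is close to $G_0$, so (a) and (b) hold. The jets give (d) and the order of vanishing in (c). Finally, $\re F$ has no further real zeros in that neighborhood, by Hurwitz's theorem near $\pm1$ and by uniform convergence elsewhere. This gives the rest of (c).
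\end{proof}

\end{document}
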